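# Probabilistic Explanations Are Hard for OBDDs of Width Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic explanation fixes a few features so that most completions receive a given class. Ordyniak, Rychlicki, and Szeider carried the fixed-parameter algorithms for exact explanations of decision trees, sets, and lists over to this setting. They asked whether the same can be done for ordered binary decision diagrams (OBDDs), where smallest exact explanations are fixed-parameter tractable in the width.

We show that it cannot, unless P = NP. All six of their explanation problems are NP-complete on OBDDs of width three, and W[1]-hard there when parameterized by explanation size. At width two they are solvable in polynomial time. The hardness extends to decision sets and lists of pathwidth two. If the probability threshold may be missed by an additive ε, the probabilistic problems become fixed-parameter tractable in the OBDD width and 1/ε. The problems with outliers remain W[1]-hard in the width even if the outlier bound may be exceeded by an almost exponential factor.

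## 1 Introduction

A formal explanation of a classifier is a partial assignment of the features that forces, or prevents, a classification. Such assignments can be long. *Probabilistic explanations* shorten them by asking only that a fraction γ of the completions behave as required (Wäldchen et al. 2021; Izza et al. 2023). Finding a smallest one is NP-hard even for decision trees (Arenas et al. 2022), so efficient algorithms must exploit further structure.

For exact explanations, where γ = 1, Ordyniak et al. (2024) identified two kinds of useful structure. The first is having few terms, or few leaves of one class. The second is having small *width*: smallest exact explanations are fixed-parameter tractable in the width of an OBDD and, more generally, in the rank-width of a Boolean circuit.

Ordyniak, Rychlicki, and Szeider (2026) lifted the results of the first kind to probabilistic explanations of decision trees, decision sets (DSs), and decision lists (DLs). They also treated explanations *with outliers*, which bound the number of bad completions instead of their fraction. Their conclusion asks whether the results for OBDDs and for ensembles can be lifted too.

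We show that the results based on width cannot be lifted, and we determine where they fail. On OBDDs, all six problems are polynomial at width two and NP-complete at width three. We then show that an additive slack in γ restores fixed-parameter tractability, while a multiplicative slack in the number of outliers does not.

To our knowledge, hardness was not known for any constant width. The closest earlier result is due to de Campos (2011), who proved that marginal MAP inference is NP-hard in Bayesian networks with bounded treewidth and bounded domains. Like him, we maximize a concave function that detects a solution to a number problem. His reduction writes the numbers into probability tables and prescribes which variables are assigned. Here the distribution is uniform, any feature may be assigned, and three nodes per layer must both do the arithmetic and make unintended assignments unprofitable. Wu and He (2020) prove hardness of a related problem on products of stochastic matrices, but in unbounded dimension. The quadratic function in our reduction is of the half-product type studied by Badics and Boros (1998).

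Our approximation algorithm prunes partial solutions by multiplicative rounding, as do de Campos (2011) and Mauá, de Campos, and Zaffalon (2012). Used directly, this technique puts the width into the exponent of the input size. Following an idea of Lampis (2014), we round to only polylogarithmically many values. We control the resulting error through the *coin problem* for branching programs (Brody and Verbin 2010; Steinberger 2013), using a theorem of Chattopadhyay et al. (2018).

## 2 Preliminaries

**Examples and Models.** Let $F$ be a set of $N$ binary features. An *example* assigns 0 or 1 to every feature. A *partial example* $\rho$ does so for a subset of $F$, whose size we denote by $|\rho|$. We write $\rho\subseteq e$ if $e$ extends $\rho$. A *model* $M$ maps examples to $\{0,1\}$. A number is *dyadic* if it is an integer divided by a power of two.

**OBDDs.** As in Ordyniak et al. (2024), OBDDs are complete. An OBDD consists of an order $f_1,\dots,f_N$ of $F$ and node sets $V_0,\dots,V_N$ with $|V_0|=1$. Each node of $V_{i-1}$ has a 0-arc and a 1-arc into $V_i$, and these arcs form the *layer* of $f_i$. The nodes of $V_N$ are labelled with classes. An example receives the label at the end of the path that it selects. The *width* is $\max_i|V_i|$.

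**Decision Sets and Lists.** A *term* is a conjunction of literals. A DS consists of a set of terms and a default class, which it outputs exactly when no term is satisfied. A DL is a sequence of terms with classes, ending in the empty term, and outputs the class of the first satisfied term. The *pathwidth* of a DS or DL is that of the graph on $F$ in which two features are adjacent if they share a term.

## 3 Probabilistic Explanations

Fix a model $M$ and a target class $c$. Let $H(\rho)$ be the number of examples that extend $\rho$ and have class $c$. The *precision* and the number of *outliers* of $\rho$ are

$$\mathrm{prec}(\rho)=H(\rho)/2^{N-|\rho|},\qquad \mathrm{out}(\rho)=2^{N-|\rho|}-H(\rho).$$

We study the six problems of Ordyniak, Rychlicki, and Szeider (2026), in decision form.

> **Probabilistic Local Abductive Explanation** ($\mathrm{LAXP}_P$)
>
> INSTANCE: A model $M$, an example $e$, a rational $\gamma\in[0,1]$, and an integer $k$.
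>
> QUESTION: For $c=M(e)$, is there $\rho\subseteq e$ with $|\rho|\le k$ and $\mathrm{prec}(\rho)\ge\gamma$?

In the global abductive problem $\mathrm{GAXP}_P$, the class $c$ is given instead of $e$, and $\rho$ is unrestricted. The global contrastive problem $\mathrm{GCXP}_P$ for class $1-c$ is $\mathrm{GAXP}_P$ for class $c$. The problems $\mathrm{LAXP}_O$, $\mathrm{GAXP}_O$, and $\mathrm{GCXP}_O$ replace the condition on precision by $\mathrm{out}(\rho)\le\delta$. Both $\gamma$ and the integer $\delta$ are written in binary.

## 4 Parameters and Overview of Results

Our parameters are the width $w$ and the explanation size $k$. A problem is *fixed-parameter tractable* (FPT) if it can be solved in polynomial time up to a factor that depends only on the parameter. A W[1]-hard problem is not FPT unless FPT = W[1]. We prove the following.

1. All six problems are NP-complete, and W[1]-hard in $k$, on OBDDs of width 3 (Theorem 5.6). They are polynomial at width 2 (Theorem 6.1).
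2. For every fixed rational $\gamma\in(0,1)$, the local probabilistic problem stays hard at width 3, and the global ones at width 4 (Theorem 5.7).
3. All six problems are NP-hard, and W[1]-hard in $k$, on DSs and DLs of pathwidth 2 with at most three literals per term (Theorem 5.8).
4. On OBDDs, the probabilistic problems are FPT in $w+1/\varepsilon$ if precision $\gamma-\varepsilon$ is accepted (Theorem 6.4). The outlier problems are W[1]-hard in $w+k$ even if $2^{N^\alpha}\delta$ outliers are accepted, for any fixed $\alpha\in(0,1)$ (Theorem 5.9).

## 5 Hardness Results

Our main reduction starts from the following problem. Given nonnegative integers $a_1,\dots,a_n$, $T$, and $k_0$ in binary, do exactly $k_0$ of the $a_g$ sum to $T$? This is NP-hard, by padding Subset Sum with zeros, and W[1]-hard in $k_0$ (Downey and Fellows 1995; see also Abboud, Lewi, and Williams 2014).

Fix such an instance $\mathcal I$, where without loss of generality $1\le k_0\le n$ and $T\le\sum_g a_g$. Put $k=4k_0$. The target class is 1 throughout this section.

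We say that $(M,e,k,\gamma)$, with $M(e)=1$ and $k\le N$, *represents* $\mathcal I$ if the following hold.

- If $\mathcal I$ is a yes-instance, some $\rho\subseteq e$ of size exactly $k$ has precision at least $\gamma$.
- Otherwise, every partial example of size at most $k$ has precision below $\gamma$.

**Observation 5.1.** *A tuple representing $\mathcal I$ yields an equivalent instance of each of the six problems, with the same model and the same $k$.*

*Proof.* This is immediate for the probabilistic problems. For the others, let $\delta=\lfloor(1-\gamma)2^{N-k}\rfloor$. Extending a partial example cannot add outliers, so it suffices to consider size exactly $k$. At that size, $\mathrm{out}(\rho)\le\delta$ is equivalent to $\mathrm{prec}(\rho)\ge\gamma$. □

Informally, our OBDD has two tracks and a rejecting sink. Fixing one of $m=4n$ special features forbids a rare change of track, and so almost doubles the precision. Fixing any other feature gains less. To first order, the special features are equally good. Their second-order effects form a quadratic function that encodes $\mathcal I$, and we construct this function first.

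### 5.1 A Quadratic Function

Let

$$R=10^4,\qquad W=1+\sum_g a_g,\qquad T'=\sum_g a_g-T,\qquad \nu=10^{-8}R^{-n}/W.$$

We divide $[m]$ into $n$ *groups* of four and write $(g,r)$ for the index $4(g-1)+r$.

For group $g$, let $\sigma=29+\nu a_gR^{-g}$ and $\sigma'=0.29+\nu a_gR^{g}$. On $[0,26]$, the polynomial $\xi^2-\sigma\xi+\sigma/\sigma'$ differs from $(\xi-4)(\xi-25)$ by less than $10^{-5}$. It therefore has roots $\xi_1,\xi_2$ within $10^{-5}$ of 4 and 25, respectively. Define

$$(\tau_{g,1},\tau_{g,2},\tau_{g,3},\tau_{g,4})=R^g\cdot(\xi_1,\xi_2,-4,-25).$$

Since $\xi_1+\xi_2=\sigma$ and $1/\xi_1+1/\xi_2=\sigma'$, we have

$$\sum_{r}\tau_{g,r}=\sum_r 1/\tau_{g,r}=\nu a_g. \tag{1}$$

Note also that $|\tau_i/\tau_j|\le7$ whenever $i<j$.

For $y\in\{0,1\}^m$, let $A_g=\sum_r y_{g,r}\tau_{g,r}$ and $A'_g=\sum_r y_{g,r}/\tau_{g,r}$, and define

$$\Phi_g=-\frac12\sum_{r<r'}\frac{\tau_{g,r}}{\tau_{g,r'}}\,(y_{g,r}-y_{g,r'})^2,$$

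$$Q(y)=\sum_g\Phi_g+\sum_{g<g'}A_gA'_{g'}+\frac{\nu^2}{2}\Big(T'^2+\sum_g(a_g^2-2T'a_g)\,y_{g,1}\Big).$$

Expanding with $y_i^2=y_i$ gives

$$Q(y)=\sum_{i<j}\frac{\tau_i}{\tau_j}\,y_iy_j-\sum_i c_iy_i+c_0, \tag{2}$$

where $c_0=\nu^2T'^2/2$ and $|c_i|\le4$ for all $i$.

The next lemma shows that a vector with small $Q$ is constant on each group, and that on such vectors $Q$ measures the distance to the target sum.

**Lemma 5.2.** *If $\mathcal I$ is a yes-instance, some $y$ with exactly $k$ zeros has $Q(y)=0$. Otherwise, every $y$ with exactly $k$ zeros has $Q(y)\ge\nu^2/2$.*

*Proof.* Call a group *whole* if $y$ is constant on it, and *split* otherwise. For a whole group, $\Phi_g=0$, and (1) gives $A_g=A'_g=\nu a_gy_{g,1}$. If all groups are whole, then

$$Q(y)=\frac{\nu^2}{2}\Big(\sum_g a_gy_{g,1}-T'\Big)^2.$$

This is zero if the numbers of the $k_0$ all-zero groups sum to $T$, and at least $\nu^2/2$ otherwise.

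Now let $g$ be split. Then $2\Phi_g$ is the weight of a nontrivial cut of $\{1,2,3,4\}$ under the edge weights $-\tau_{g,r}/\tau_{g,r'}$. Up to an error of $10^{-5}$ each, these weights are:

| edge | 12 | 13 | 14 | 23 | 24 | 34 |
|---|---|---|---|---|---|---|
| weight | −0.16 | 1 | 0.16 | 6.25 | 1 | −0.16 |

The seven cuts, given by the sides $\{1\},\{2\},\{3\},\{4\},\{1,2\},\{1,3\},\{1,4\}$, have weights $1,\ 7.09,\ 7.09,\ 1,\ 8.41,\ 6.09,\ 1.68$. Hence $\Phi_g\ge0.49$.

We always have $|A_g|\le30R^g$ and $|A'_g|\le0.3R^{-g}$. The products between $g$ and later split groups therefore have total absolute value at most $9/(R-1)<10^{-3}$. Those between $g$ and whole groups have total absolute value at most $30R^n\nu W<10^{-6}$. Products between whole groups are nonnegative, and the last summand of $Q$ is at least $-\nu^2W^2$. Summing over the split groups gives $Q(y)\ge0.48>\nu^2/2$. □

### 5.2 A Product of Nonnegative Matrices

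Let $\beta=\frac{25}{36}2^{-\ell}$, where $\ell$ is the least integer for which $\beta\le10^{-6}\nu^2/m^3$. Put $\mu_i=1+\beta c_i$ and

$$\Omega(\tau)=\begin{pmatrix}1&\tau\\-1/\tau&-1\end{pmatrix}.$$

Let $\Pi(y)$ be the top left entry of $\prod_{i=1}^m\big(I+\beta\mu_iy_i\,\Omega(\tau_i)\big)$, with the factors in increasing order of $i$. Finally, let

$$\Pi_0=1+\beta(m-k)+\beta^2\Big(\tbinom{m-k}{2}+c_0\Big).$$

The function $Q$ appears in the second-order term of $\Pi$.

**Lemma 5.3.** *For every $y$ we have $|\Pi(y)-1|\le4m\beta$. If $y$ has exactly $k$ zeros, then*

$$|\Pi(y)-\Pi_0+\beta^2Q(y)|\le0.002\,\beta^2\nu^2.$$

*Proof.* We have $\Omega(\tau)=(1,-1/\tau)^{\mathsf T}(1,\tau)$. For $i_1<\dots<i_p$, the top left entry of $\Omega(\tau_{i_1})\cdots\Omega(\tau_{i_p})$ is therefore

$$\prod_{q<p}\big(1-\tau_{i_q}/\tau_{i_{q+1}}\big),$$

which has absolute value at most $8^{p-1}$. As $0<\mu_i\le2$, the terms of degree $p\ge1$ in $y$ contribute at most $(16m\beta)^p/8$ in absolute value. Summing over $p\ge1$ proves the first claim. Summing over $p\ge3$ gives at most $1024m^3\beta^3$.

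In the terms of degree two, replacing $\mu_i\mu_j$ by 1 changes the total by at most $36m^2\beta^3$. What remains is

$$1+\beta\sum_iy_i+\beta^2\sum_ic_iy_i+\beta^2\sum_{i<j}(1-\tau_i/\tau_j)\,y_iy_j .$$

By (2), this equals $\Pi_0-\beta^2Q(y)$. The total error is below $2000m^3\beta^3\le0.002\beta^2\nu^2$. □

The matrices $\Omega(\tau)$ have negative entries, so they do not count paths. We now change basis between consecutive factors so that only nonnegative *shears* remain:

$$U(\alpha)=\begin{pmatrix}1&\alpha\\0&1\end{pmatrix},\qquad L(\alpha)=\begin{pmatrix}1&0\\\alpha&1\end{pmatrix}.$$

A shear that depends on $y_i$ will be controlled by a single feature, and for this we need its parameter to be a power of two. The constants below are chosen to meet both requirements.

**Lemma 5.4.** *In polynomial time we can compute a rational $\theta\ge1$ and shears $S_1,\dots,S_{4m-1}$ of the following form. For each $i\in[m]$, one shear has parameter $b_iy_i$, where $b_i$ is a power of $1/2$. The others have constant nonnegative dyadic parameters. The function*

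$$Z(y)=(1,1)\,S_1\cdots S_{4m-1}\,(1,1)^{\mathsf T}$$

*satisfies:*

*(a) $Z(1,\dots,1)<\theta+1/2$;*

*(b) $\mathcal I$ is a yes-instance if and only if some $y$ with exactly $k$ zeros has $Z(y)\ge\theta$.*

*Proof.* A *frame* is a tuple $(t,s,x,z)$ of positive reals with $xz(t+s)=1$. It defines the matrices

$$B=\begin{pmatrix}xt&zs\\-x&z\end{pmatrix},\qquad B^{-1}=\begin{pmatrix}z&-zs\\x&xt\end{pmatrix}$$

of determinant 1. Direct multiplication gives

$$BU(b)B^{-1}=I+bx^2t\,\Omega(t),\qquad BL(b)B^{-1}=I+bz^2s\,\Omega(-s). \tag{3}$$

For a second frame $(t',s',x',z')$ with matrix $B'$, it gives

$$B^{-1}B'=\begin{pmatrix}zx'(t'+s)&zz'(s'-s)\\xx'(t'-t)&xz'(t+s')\end{pmatrix}. \tag{4}$$

*Choosing the frames.* The *nominal frame* of index $(g,r)$ is obtained from row $r$ of the following table by multiplying $t,s$ by $R^g$ and $x,z$ by $100^{-g}$. The last column defines $b_{g,r}$.

| $r$ | $t$ | $s$ | $x$ | $z$ | $b$ |
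|---|---|---|---|---|---|
| 1 | 4 | 1 | 5/6 | 6/25 | $2^{-\ell-2}$ |
| 2 | 25 | 2 | 1/6 | 2/9 | $2^{-\ell}$ |
| 3 | 50 | 4 | 4/45 | 5/24 | $2^{-\ell+2}$ |
| 4 | 100 | 25 | 6/125 | 1/6 | $2^{-\ell}$ |

Nominal frames satisfy $bx^2t=\beta$ for $r\le2$ and $bz^2s=\beta$ for $r\ge3$. For consecutive nominal frames, the matrix $G$ in (4) has the following entries.

| step | $G_{11}$ | $G_{22}$ | $G_{21}$ |
|---|---|---|---|
| $(g,1)\to(g,2)$ | 26/25 | 10/9 | 35/12 |
| $(g,2)\to(g,3)$ | 416/405 | 145/144 | 10/27 |
| $(g,3)\to(g,4)$ | 26/25 | 10/9 | 16/75 |
| $(g,4)\to(g+1,1)$ | 8005/144 | 3636/3125 | 399/25 |

The actual frame $(t_i,s_i,x_i,z_i)$ of $i=(g,r)$ is a perturbation of the nominal one.

- If $r\le2$, keep $s_i$, set $t_i=\tau_i$, and define $x_i$ by $b_ix_i^2t_i=\beta\mu_i$. Let $X_i=U(b_iy_i)$.
- If $r\ge3$, keep $t_i$ and $s_i=-\tau_i$, and define $z_i$ by $b_iz_i^2s_i=\beta\mu_i$. Let $X_i=L(b_iy_i)$.

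The remaining coordinate is determined by $x_iz_i(t_i+s_i)=1$. Every coordinate is within a factor $1\pm10^{-4}$ of its nominal value. If $B_i$ is the matrix of this frame, then (3) gives

$$B_iX_iB_i^{-1}=I+\beta\mu_iy_i\,\Omega(\tau_i).$$

*Factoring into shears.* Let $G_i=B_i^{-1}B_{i+1}$. Then

$$\Pi(y)=(x_1t_1,\ z_1s_1)\;X_1G_1X_2\cdots G_{m-1}X_m\;(z_m,\ x_m)^{\mathsf T}.$$

By (4), the perturbation changes each tabulated entry by a factor within $1\pm10^{-3}$. Hence each $G=G_i$ has $G_{11},G_{22}>1$ and $G_{21}>0$. Since $\det G=1$, we obtain

$$G=U\!\Big(\frac{G_{11}-1}{G_{21}}\Big)\;L(G_{21})\;U\!\Big(\frac{G_{22}-1}{G_{21}}\Big).$$

The boundary vectors equal $z_1s_1\cdot(1,1)L(\alpha)$ and $x_m\cdot U(\alpha')(1,1)^{\mathsf T}$, where $1+\alpha$ and $1+\alpha'$ have nominal values $125/9$ and $125/36$.

Let $K=1/(z_1s_1x_m)$. Its nominal value is $100^n/1.152$, so $2\le K\le100^n$. We have written $K\Pi(y)$ in the form required of $Z(y)$, except that the constant parameters are reals in $(0,20)$.

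*Rounding.* Replace each constant parameter by a dyadic number in $[0,20]$ at distance at most $2^{-\lambda}$, and call the result $Z(y)$. Every factor has row sums at most 21. Replacing the factors one at a time shows that

$$|Z(y)-K\Pi(y)|\le8m\cdot21^{4m}\,2^{-\lambda}.$$

A polynomially large $\lambda$ makes this at most $0.01\beta^2\nu^2$. Choose a rational $\theta$ with

$$\Pi_0-0.3\beta^2\nu^2\le\theta/K\le\Pi_0-0.2\beta^2\nu^2 .$$

Each real number that we must approximate arises from rationals of polynomial length by a constant number of arithmetic operations and square roots. All divisors and radicands are at least inverse exponential in absolute value. The approximations can therefore be computed in polynomial time.

By Lemmas 5.2 and 5.3, a yes-instance has a vector $y$ with $k$ zeros and $Z(y)/K\ge\Pi_0-0.012\beta^2\nu^2$. In a no-instance, all such vectors have $Z(y)/K\le\Pi_0-0.488\beta^2\nu^2$. This proves (b).

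Finally, both $Z(1,\dots,1)$ and $\theta$ are within $5m\beta K<1/4$ of $K$. This proves (a) and $\theta\ge1$. □

### 5.3 The Models

We now turn shears into layers. The constant shears introduce many new features, and we must ensure that none of them is worth fixing.

**Lemma 5.5.** *In polynomial time we can compute a tuple $(M,e,k,\gamma_0)$ that represents $\mathcal I$, where $M$ is an OBDD of width 3 and $e$ is the all-ones example.*

*Proof.* For $i\ge1$, the set $V_i$ consists of two *tracks*, 1 and 2, and a node $\bot$ whose arcs lead to $\bot$. At the end, the tracks have class 1 and $\bot$ has class 0. The first feature leads to track 1 on value 1 and to track 2 on value 0.

In all later layers, value 1 keeps both tracks in place, so $M(e)=1$. We use four types of layers, together with their mirror images under exchanging the tracks. The matrix of a layer counts the arcs between tracks.

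| type | 0-arc of track 1 | 0-arc of track 2 | matrix |
|---|---|---|---|
| $D_1$ | 1 | $\bot$ | $\left(\begin{smallmatrix}2&0\\0&1\end{smallmatrix}\right)$ |
| $D_2$ | $\bot$ | 2 | $\left(\begin{smallmatrix}1&0\\0&2\end{smallmatrix}\right)$ |
| $J$ | 2 | 2 | $\left(\begin{smallmatrix}1&1\\0&2\end{smallmatrix}\right)$ |
| $C$ | 2 | $\bot$ | $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ |

Consider a constant shear $U(a/2^\lambda)$ with $a$ an integer. Choose the least $h\ge\lambda$ with $a<2^h$, and write $a$ with $h$ bits. Let $J_j$ be $J$ if the $j$-th most significant bit is 1, and $D_2$ otherwise. Then $J_1\cdots J_h=\left(\begin{smallmatrix}1&a\\0&2^h\end{smallmatrix}\right)$, and we use the block of layers

$$D_1^{h-\lambda}J_1\cdots J_hD_1^{\lambda}=2^h\,U(a/2^\lambda).$$

For a shear $U(2^{-h}y_i)$ we use the block

$$D_2^hCD_1^h=2^h\,U(2^{-h}).$$

The feature of its $C$-layer is the $i$-th *special* feature. Fixing it to 1 replaces $C$ by the identity, and hence the block by $2^hU(0)$. Lower shears use the mirrored blocks.

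Concatenate the blocks for $S_1,\dots,S_{4m-1}$, and let $\Lambda$ be the product of their scalars $2^h$. Call $\rho$ *clean* if it assigns only special features, and only the value 1. A clean $\rho$ has

$$H(\rho)=\Lambda Z(y),$$

where the zeros of $y$ mark the assigned features. By Lemma 5.4(a), the total number of positive examples is thus less than $\Lambda(\theta+1/2)$.

We claim that $H(\rho)<\Lambda\theta$ if $\rho$ is not clean. Let $E_j$ be the set of examples that stay on track $j$ throughout. These examples are positive, and multiplying the diagonal entries of all layers gives $|E_1|=|E_2|=\Lambda$. There are three ways for $\rho$ not to be clean.

- It assigns the first feature. This excludes $E_1$ or $E_2$.
- It assigns 0 to a special feature. This excludes both sets.
- It assigns the feature of a layer of type $D_1$, $D_2$, or $J$, possibly mirrored. Such a layer keeps some track $j$ in place under both values. Then $E_j$ is closed under flipping this feature, and half of $E_j$ is excluded.

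In every case at least $\Lambda/2$ positive examples are excluded, which proves the claim.

Set $\gamma_0=\Lambda\theta/2^{N-k}$. If $|\rho|<k$, then $H(\rho)<2\Lambda\theta$ implies $\mathrm{prec}(\rho)<\gamma_0$. If $|\rho|=k$, then $\mathrm{prec}(\rho)\ge\gamma_0$ means $H(\rho)\ge\Lambda\theta$. This holds exactly when $\rho$ is clean and $Z(y)\ge\theta$. Clean partial examples are contained in $e$, so Lemma 5.4(b) shows that the tuple represents $\mathcal I$.

Appending a block $D_1D_2=2U(0)$ preserves this argument and halves $\gamma_0$. We may therefore assume that $\gamma_0+2^{-N}$ is below any prescribed positive constant. In particular, $\gamma_0<1$. □

The main theorem follows.

**Theorem 5.6.** *Let $X\in\{\mathrm{LAXP},\mathrm{GAXP},\mathrm{GCXP}\}$ and $Y\in\{P,O\}$. On OBDDs of width 3, the problem $X_Y$ is NP-complete, and W[1]-hard parameterized by $k$.*

*Proof.* Membership in NP holds because $H(\rho)$ can be computed by counting paths. Hardness follows from Lemma 5.5 and Observation 5.1, since $k=4k_0$. □

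The threshold $\gamma_0$ is very small. The next theorem shows that hardness also holds at thresholds such as 0.99.

**Theorem 5.7.** *Fix a rational $\gamma\in(0,1)$. With this threshold, $\mathrm{LAXP}_P$ on OBDDs of width 3, and $\mathrm{GAXP}_P$ and $\mathrm{GCXP}_P$ on OBDDs of width 4, are NP-complete and W[1]-hard parameterized by $k$.*

*Proof.* Take the tuple of Lemma 5.5 with $\gamma_0+2^{-N}<\gamma$. All precisions are multiples of $2^{-N}$, so we may round $\gamma_0$ up to such a multiple. In a no-instance, partial examples of size at most $k$ then have precision at most $\gamma_0-2^{-N}$.

Choose a dyadic $q\in(0,1)$ with

$$(1-q)(1-\gamma_0)\le1-\gamma<(1-q)(1-\gamma_0+2^{-N}). \tag{5}$$

The solutions form an interval of length at least $(1-\gamma)2^{-N-1}$, so $h=O(N)$ bits suffice for $q$.

Append features $u_1,\dots,u_h$. The new model outputs 1 if $M$ does, or if the binary fraction $0.u_1\dots u_h$ is less than $q$. The comparison needs three nodes per layer: accepted, rejected, and undecided. As long as the $u_j$ are unassigned, a precision $p$ becomes $1-(1-q)(1-p)$. By (5), the threshold $\gamma$ now separates yes-instances from no-instances.

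For the local problem, extend $e$ by ones. Fixing some $u_j$ to 1 cannot increase the precision, so the reduction is correct.

For the global problems, replace each $u_j$ by the parity of $k+1$ fresh features. This splits the undecided node in two and gives width 4. The parities remain independent and uniform under every partial example of size at most $k$. □

The same construction applies to the rule-based models.

**Theorem 5.8.** *All six problems are NP-hard, and W[1]-hard parameterized by $k$, on DSs and DLs of pathwidth 2 with at most three literals per term.*

*Proof.* Start from the OBDD of Lemma 5.5. Let $p_1=f_1$ and add features $p_2,\dots,p_N$. The values 1 and 0 of $p_i$ stand for tracks 1 and 2 in $V_i$. For each $i\ge2$, include a term for every assignment of $(p_{i-1},f_i,p_i)$ that does not describe an arc between tracks. The default class is 1. The triples form a path decomposition of width 2.

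Positive examples of this DS correspond bijectively to positive examples of the OBDD, and the all-ones example is positive. Thus $H$ is unchanged on partial examples over the old features. Assigning a new feature excludes $E_1$ or $E_2$. The proof of Lemma 5.5 therefore applies with $2N-1$ features in place of $N$.

For a DL, list the terms with class 0, followed by the empty term with class 1. □

The obvious circuits for these DSs have bounded pathwidth, and hence bounded rank-width. So the meta-theorem of Ordyniak et al. (2024, Theorem 4) has no counterpart for any of the six problems unless P = NP.

Our last hardness result lets the width grow and relaxes the outlier bound.

**Theorem 5.9.** *Fix $\alpha\in(0,1)$. Given an OBDD of width $w$ on $N$ features, a positive example $e$, and integers $k$ and $\delta\ge1$, it is W[1]-hard, parameterized by $w+k$, to distinguish the following cases.*

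- *Some $\rho\subseteq e$ of size at most $k$ has at most $\delta$ outliers.*
- *Every partial example of size at most $k$ has more than $2^{N^\alpha}\delta$ outliers.*

*Proof.* Given $v_1,\dots,v_n,t\in\mathbb N^d$ in unary, deciding whether exactly $k$ of the $v_i$ sum to $t$ is W[1]-hard in $k+d$ (Abboud, Lewi, and Williams 2014, Lemma 4.1 and its proof).

Let $b\ge1$ bound all entries. For each coordinate $j$, add a coordinate with entries $b-v_i[j]$ and target $kb-t[j]$. Now a set of at most $k$ vectors has sum at least $t$ in every coordinate exactly when it is a solution. By repeating coordinates, assume that the new dimension $d$ is a power of two. Let $t^*=1+\max_jt[j]$, and let $\lambda$ be a positive integer chosen below.

A *coin* is the parity of $k+1$ fresh features. To *toss* a sequence of coins means to read them and move to an absorbing node of class 1 if any of them is 1. The OBDD works as follows.

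1. Read $\log_2d$ coins to select a coordinate $j$.
2. Toss the first $\lambda(t^*-t[j])$ coins of a segment of $\lambda t^*$ coins.
3. For $i=1,\dots,n$, read a feature $x_i$. If it is 1, toss the first $\lambda v_i[j]$ coins of a new segment of $\lambda\max_{j'}v_i[j']$ coins.
4. Output 0 if the absorbing node was not reached.

Every other node stores at most $j$, the current $x_i$, and one parity, so $w\le4d+1$. Let $e$ make all $x_i$ and all coins equal to 1. It is positive by step 2. Set $\delta=2^{N-k-\lambda t^*}$, which is a positive integer because $N\ge(k+1)\lambda t^*$.

Let $|\rho|\le k$, and let $S$ be the set of indices $i$ with $\rho(x_i)=1$. Under $\rho$, the coins are independent and uniform. Conditioned on selecting $j$, the probability of class 0 is therefore between $2^{-n}\pi_j$ and $\pi_j$, where

$$\pi_j=2^{-\lambda\left(t^*-t[j]+\sum_{i\in S}v_i[j]\right)}.$$

A solution $S$ gives some $\rho\subseteq e$ of size $k$ with at most $\delta$ outliers. If there is no solution, then for every such $\rho$ some $j$ has $\pi_j\ge2^{\lambda-\lambda t^*}$. Hence $\mathrm{out}(\rho)\ge2^{\lambda-n}\delta/d$.

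Since $N$ is at most $\lambda$ times a polynomial in the input size and $\alpha<1$, a polynomially large $\lambda$ satisfies $\lambda-n-\log_2d>N^\alpha$. □

## 6 Algorithmic Results

Call a partial example *admissible* if it is contained in $e$, or if the problem is global. We first show that the width in Theorem 5.6 is optimal.

**Theorem 6.1.** *On OBDDs of width at most 2, smallest explanations of all six kinds can be found in polynomial time.*

*Proof.* Under a uniform completion of a partial example, the distribution on $V_i$ is described by the probability $p$ of its first node. For each $i$ and $j$, store the least and the greatest $p$ attained by an admissible assignment to exactly $j$ of the first $i$ features, together with witnesses.

Leaving $f_{i+1}$ free, or fixing it to either value, applies an affine map to $p$. An affine map attains its extremes over a finite set of reals at the extremes of that set. The values stored for $i$ therefore determine those for $i+1$.

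Precision is an affine function of the final $p$. So we obtain a partial example of maximum precision for each size, using numbers of $O(N)$ bits. At a fixed size, maximizing precision also minimizes the number of outliers. □

For larger widths we round transition probabilities. The difficulty is that errors from many parts of the diagram could add up. The following result shows that in a narrow diagram they add up very slowly.

**Proposition 6.2** (Chattopadhyay et al. 2018; see Forbes and Kelley 2018, Theorem 3.2). *There is a constant $C_0\ge1$ with the following property. Let $N\ge2$ and $p\le N$, and let $f:\{-1,1\}^p\to\{0,1\}$ be computed by an OBDD of width $w$. Then for all $j\ge1$, the Fourier coefficients of $f$ satisfy*

$$\sum_{|S|=j}|\hat f(S)|\le(C_0\log_2N)^{wj}.$$

Let $\Gamma=\lceil C_0\log_2N\rceil^w$. Given a start state and a set of target states, the *value* of a sequence of stochastic matrices is the probability that the corresponding Markov chain ends in a target state.

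**Lemma 6.3.** *Let $P_1,\dots,P_p$ and $P'_1,\dots,P'_p$ be stochastic $w\times w$ matrices, where $p\le N$. Suppose that $\zeta>0$, that $0<\eta\le1/(2\Gamma)$, and that*

$$|P'_i[a,b]-P_i[a,b]|\le\eta\,(P_i[a,b]+\zeta)\quad\text{for all }i,a,b.$$

*Then the values of the two sequences differ by at most $2\eta\Gamma+2Nw\zeta$.*

*Proof.* Add $\zeta$ to every entry and divide by $1+w\zeta$. This moves each row by at most $w\zeta$ in total variation distance, and each of the two values by at most $Nw\zeta$. The resulting stochastic matrices satisfy $|\tilde P'_i-\tilde P_i|\le\eta\tilde P_i$ entrywise. Hence the matrices

$$A_i^{\pm}=\tilde P_i\pm(\tilde P'_i-\tilde P_i)/\eta$$

are stochastic, and

$$\tilde P_i=\tfrac12A_i^++\tfrac12A_i^-,\qquad \tilde P'_i=\tfrac{1+\eta}2A_i^++\tfrac{1-\eta}2A_i^-.$$

Draw a random OBDD $f$ on $p$ inputs from $\{-1,1\}$. The head of the $\pm$-arc leaving node $a$ in layer $i$ is chosen according to row $a$ of $A_i^\pm$, independently for all arcs. Give class 1 to the target states.

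Averaged over $f$, the mean of $f$ on uniform inputs is the value of $(\tilde P_i)$. Its mean on independent inputs of expectation $\eta$ is the value of $(\tilde P'_i)$. For each $f$, Proposition 6.2 bounds the difference of the two means by

$$\sum_{S\ne\emptyset}\eta^{|S|}|\hat f(S)|\le\sum_{j\ge1}(\eta\Gamma)^j\le2\eta\Gamma. \qquad\square$$

We apply the lemma once for each level of a balanced division of the features.

**Theorem 6.4.** *Let $X\in\{\mathrm{LAXP},\mathrm{GAXP},\mathrm{GCXP}\}$. Given a yes-instance of $X_P$ on an OBDD of width $w$ and a rational $\varepsilon\in(0,1/2]$, we can find an admissible $\rho$ with $|\rho|\le k$ and $\mathrm{prec}(\rho)\ge\gamma-\varepsilon$. The running time is $(w/\varepsilon)^{O(w^3)}$ times a fixed polynomial in the input size.*

*Proof.* Assume $N\ge4$, and add unreachable nodes so that every $V_i$ has $w$ nodes. Let

$$d=\lceil\log_2N\rceil,\qquad \eta=\frac{\varepsilon}{4d\Gamma},\qquad \zeta=\frac{\varepsilon}{4dNw}.$$

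At level $h\in\{0,\dots,d\}$, divide the features into consecutive intervals of length $2^h$, the last one possibly shorter. A partial example on an interval defines a stochastic matrix $P$, which describes the passage through that interval under a uniform completion. Its *signature* consists of its size and the $w^2$ integers

$$\lfloor\log_{1+\eta}(P[a,b]+\zeta)\rfloor .$$

At level 0, store all admissible partial examples on each interval. For an interval at a higher level, form all unions of stored partial examples from its at most two subintervals, and store one union per signature. Return the most precise partial example of size at most $k$ stored at level $d$.

For correctness, start with any solution. For $h=1,\dots,d$, replace its restriction to each interval of level $h$ by the stored partial example with the same signature. This representative exists because, by induction, the restrictions at level $h-1$ are stored. The size never changes.

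Matrices with equal signatures satisfy the hypothesis of Lemma 6.3. Each level therefore changes the precision by at most $2\eta\Gamma+2Nw\zeta=\varepsilon/d$. The final partial example is stored and has precision at least $\gamma-\varepsilon$.

The number of signatures per interval is at most

$$(N+1)\cdot O\big(\eta^{-1}\log(1/\zeta)\big)^{w^2}\le N\cdot(\varepsilon^{-1}\log_2 N)^{O(w^3)}.$$

The running time is polynomial in this number and the input size. The claimed bound follows from the inequality $(\log_2N)^c\le(2c)^cN$ for $c\ge1$. □

## 7 Conclusion

Bounded width makes exact explanations tractable. For probabilistic explanations and explanations with outliers, this fails at OBDD width three unless P = NP, and it also fails for DSs and DLs of pathwidth two. This answers the question of Ordyniak, Rychlicki, and Szeider for OBDDs parameterized by width, and hence for OBDD ensembles parameterized by width and ensemble size. We have not addressed the part of their question about ensembles with few terms or leaves.

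Two questions remain close to our results. For a fixed threshold, our hardness proof for global explanations uses width four, and width three is open. It is also open whether Theorem 6.4 extends from OBDDs to circuits of bounded rank-width.
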